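# A short proof of metric subregularity in Generalized Nash Equilibrium Problems with nonsmooth payoff functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maréchal and Correa stated a local error bound for the KKT system of a generalized Nash equilibrium problem whose losses are nonsmooth and convex in each player's own variable, and whose constraints are $C^2$. They assume that every active constraint has a positive multiplier for at least one of the players sharing it, together with a coderivative nondegeneracy condition. We prove this theorem, under the same assumptions, by minimizing one explicit function and applying Fermat's rule. No regularity criterion or coderivative calculus is used. The proof also gives their metric regularity theorem under strict complementarity, and it closes a gap in the original argument that arises when an active multiplier vanishes.

**Keywords:** Generalized Nash equilibrium problem; error bounds; metric subregularity; metric regularity; coderivative

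**AMS subject classifications:** 91A10; 49J53; 49K40

## 1. Introduction

This paper is concerned with local error bounds for the KKT system of a generalized Nash equilibrium problem (GNEP). When players share a constraint, this system has repeated rows and its solutions are typically not isolated. For smooth data, error bounds were obtained by Dreves, Facchinei, Fischer and Herrich [1] and by Izmailov and Solodov [2], in connection with Newton-type methods. More recently, Tang and Zhang [3] characterized the Aubin property for smooth games, assigning a common multiplier to each shared constraint.

The closest work is that of Maréchal and Correa [4], who allow nonsmooth losses. Their main result [4, Theorem 4.4] states that the KKT mapping is metrically subregular if one copy of each active constraint has a positive multiplier and a coderivative condition holds. Their proof deletes the repeated rows and computes the coderivative of the reduced mapping by a sum rule. It then applies the Mordukhovich criterion [5] and identifies the reduced solution set locally with the original one. This identification is valid under strict complementarity, but it can fail under the stated hypotheses (see Section 6). We know of no other proof of the theorem.

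Here we give a direct proof. We keep each repeated row $\min\{\lambda_i,-g_i(x)\}$ and replace it by $\min\{\lambda_i,0\}$. Near the reference point, the resulting residual is no larger than the original one and has the same zeros. Its norm is differentiable wherever it is positive. A single minimization then yields the error bound, using only compactness and the definition of the normal cone. The same argument proves the metric regularity result [4, Theorem 4.3].

Several ingredients are known. The selection of one positive multiplier per shared constraint comes from [1], and keeping sign conditions on multipliers is familiar from the smooth theory [1,2]. Approximately minimizing a residual and passing to the limit in its normalization is the usual mechanism behind coderivative criteria [5,6]. The use of a quadratic perturbation in place of Ekeland's principle goes back to [7,8]. Our contribution is the choice of residual, which lets these ideas act on the KKT system directly. No result from these references is used in the proof.

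Sections 2 and 3 describe the game and fix the definitions. Section 4 contains the theorem and its proof. Section 5 deduces calmness with respect to a parameter, and Section 6 discusses an example.

### 1.1. Some notations

Norms are Euclidean, $B(z,r)$ is an open ball, and $\operatorname{dist}(z,\emptyset)=+\infty$. We write $J$ for a Jacobian matrix and $\operatorname{Gr}$ for a graph. For an index set $\alpha$, we put $\lambda_\alpha:=(\lambda_i)_{i\in\alpha}$. Minima and inequalities between vectors are componentwise.

## 2. The Generalized Nash Equilibrium Problem

Let $x=(x^1,\dots,x^p)\in\mathbb R^n$. Given the strategies $x^{-\nu}$ of the others, player $\nu$ solves
$$\min_{x^\nu}\ \theta^\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad g^\nu(x^\nu,x^{-\nu})\le 0 .$$
Throughout, we assume that:

1. each $\theta^\nu:\mathbb R^n\to\mathbb R$ is continuous, and convex in $x^\nu$;
2. each $g^\nu:\mathbb R^n\to\mathbb R^{m^\nu}$ is $C^2$.

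The further standing assumptions of [4], such as convexity of $g^\nu$ in $x^\nu$ and a constraint qualification, ensure that the KKT system characterizes equilibria. We do not need them.

List all the constraints as $g=(g_1,\dots,g_m)$, and let $\nu(i)$ be the player who owns the $i$th one. A shared constraint is listed once for each player concerned. For $z=(x,\lambda)\in\mathbb R^n\times\mathbb R^m$, set
$$F(x):=\prod_{\nu=1}^p\partial_{x^\nu}\theta^\nu(x),\qquad G(z):=\big(J_{x^\nu}g^\nu(x)^\top\lambda^\nu\big)_{\nu=1,\dots,p},$$
where $\partial_{x^\nu}$ is the convex subdifferential. The KKT mapping and its solution set are
$$\Phi(z):=\big(F(x)+G(z)\big)\times\big\{\min\{\lambda,-g(x)\}\big\},\qquad \Omega:=\Phi^{-1}(0).$$

The set $\operatorname{Gr}(F)$ is closed, because the subgradient inequality passes to the limit by continuity of $\theta^\nu$. The map $G$ is $C^1$, and for $\xi=(\xi^1,\dots,\xi^p)\in\mathbb R^n$,
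$$\big(J_\lambda G(z)^\top\xi\big)_i=\big\langle\nabla_{x^{\nu(i)}}g_i(x),\,\xi^{\nu(i)}\big\rangle. \tag{1}$$

## 3. Coderivative and metric regularity

Let $K$ be a closed subset of a Euclidean space and let $w\in K$. The regular normal cone $\hat N(w,K)$ consists of the vectors $w^*$ such that
$$\langle w^*,w'-w\rangle\le o(\|w'-w\|)\quad\text{for } w'\in K.$$
The limiting normal cone $N_L(w,K)$ consists of all limits of sequences $w_k^*\in\hat N(w_k,K)$ with $w_k\in K$ and $w_k\to w$. The coderivative of $F$ is
$$D^*F(x|y)(\xi):=\{x^*:\ (x^*,-\xi)\in N_L((x,y),\operatorname{Gr}(F))\}.$$

If $w$ minimizes a function $f$ over $K$ and $f$ is differentiable at $w$, a first-order expansion gives Fermat's rule: $-\nabla f(w)\in\hat N(w,K)$.

**Definition 1.** Let $\bar z\in\Omega$, and consider the inequality
$$\operatorname{dist}(z,\Phi^{-1}(v))\le L\operatorname{dist}(v,\Phi(z)). \tag{2}$$
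The mapping $\Phi$ is *metrically regular* near $(\bar z,0)$ if, for some $L$, (2) holds for all $(z,v)$ near $(\bar z,0)$. It is *metrically subregular* at $(\bar z,0)$ if, for some $L$, (2) holds for $v=0$ and all $z$ near $\bar z$.

## 4. Metric regularity properties for the Generalized Nash Equilibrium Problem

Fix $\bar z=(\bar x,\bar\lambda)\in\Omega$ and let $A:=\{i: g_i(\bar x)=0\}$. We call $\alpha\subset A$ *representative* if, for every $i\in A\setminus\alpha$, there is an index $\sigma(i)\in\alpha$ such that $g_i=g_{\sigma(i)}$ near $\bar x$. Having fixed $\alpha$ and $\sigma$, we define the subspace
$$V:=\{(a,b)\in\mathbb R^n\times\mathbb R^m:\ b_i=b_{\sigma(i)}\ \text{ for all } i\in A\setminus\alpha\}.$$

**Theorem 4.1.** *Let $\bar z\in\Omega$, and let $\alpha$ be representative with $\bar\lambda_\alpha>0$. Suppose that for all $(\xi,\zeta)\in\mathbb R^n\times\mathbb R^{|\alpha|}$,*
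$$\left.\begin{array}{l}0\in D^*F(\bar x|-G(\bar z))(\xi)+J_xG(\bar z)^\top\xi-Jg_\alpha(\bar x)^\top\zeta\\[3pt] \langle\nabla_{x^{\nu(i)}}g_i(\bar x),\xi^{\nu(i)}\rangle=0\quad\text{for all } i\in\alpha\end{array}\right\}\Longrightarrow(\xi,\zeta)=0. \tag{3}$$
*Then there are $r,L>0$ such that (2) holds for all $z\in B(\bar z,r)$ and all $v\in V\cap B(0,r)$.*

**Proof.** *Step 1: the residual.* Write $w=(x,y,\lambda)$, and put
$$K:=\operatorname{Gr}(F)\times\mathbb R^m,\qquad \bar w:=(\bar x,-G(\bar z),\bar\lambda)\in K,$$
$$H(w):=\big(y+G(x,\lambda),\ \min\{\lambda,-g(x)\}\big).$$
Thus $\Phi(x,\lambda)=\{H(x,y,\lambda):y\in F(x)\}$. For $v=(a,b)\in V$, define
$$R_v(w):=\big(y+G(x,\lambda)-a,\ \rho\big),\qquad \rho_i:=\begin{cases}-g_i(x)-b_i, & i\in\alpha,\\ \lambda_i-b_i, & i\notin A,\\ \min\{\lambda_i-b_i,\,0\}, & i\in A\setminus\alpha.\end{cases}$$

On a neighbourhood $W$ of $\bar w$, independent of $v$, we have $\lambda_i>-g_i(x)$ for $i\in\alpha$, $\lambda_i<-g_i(x)$ for $i\notin A$, and $g_i(x)=g_{\sigma(i)}(x)$ for $i\in A\setminus\alpha$. On $W$, the vectors $R_v(w)$ and $H(w)-v$ can therefore differ only in the rows $i\in A\setminus\alpha$. In such a row, $H(w)-v$ has the entry $\min\{\lambda_i-b_i,\rho_{\sigma(i)}\}$. Since $|\min\{s,0\}|\le|\min\{s,t\}|$ for all real $s,t$, we obtain, for $w\in W$,
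$$\|R_v(w)\|\le\|H(w)-v\|,\qquad\text{and}\qquad R_v(w)=0\ \Rightarrow\ H(w)=v. \tag{4}$$

The function $s\mapsto\min\{s,0\}^2$ has derivative $2\min\{s,0\}$. Hence $\|R_v\|$ is differentiable at every $w$ with $R_v(w)\ne0$. Writing $(\xi,\eta):=R_v(w)/\|R_v(w)\|$, its gradient in $(x,y,\lambda)$ is
$$\Big(J_xG(x,\lambda)^\top\xi-Jg_\alpha(x)^\top\eta_\alpha,\quad \xi,\quad J_\lambda G(x,\lambda)^\top\xi+\eta^0\Big), \tag{5}$$
where $\eta^0$ is $\eta$ with its entries in $\alpha$ set to zero.

*Step 2: the minimization.* We claim that there is an integer $k\ge1$ such that
$$\min\{\operatorname{dist}(z,\Phi^{-1}(v)),\,1/k\}\le k\operatorname{dist}(v,\Phi(z)) \tag{6}$$
for all $z\in B(\bar z,1/k)$ and $v\in V\cap B(0,1/k)$.

Otherwise, for every $k$, some such pair $z_k=(x_k,\lambda_k)$, $v_k$ violates (6). Let $t_k\in(0,1/k]$ be the corresponding left-hand side. There is a point $w_k=(x_k,y_k,\lambda_k)\in K$ with $\|H(w_k)-v_k\|<t_k/k$. In particular $y_k+G(z_k)\to0$, so $w_k\to\bar w$.

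The continuous coercive function
$$f_k(w):=\|R_{v_k}(w)\|+\frac{\|w-w_k\|^2}{k\,t_k}$$
attains its minimum over the closed set $K$ at some $\hat w_k=(\hat x_k,\hat y_k,\hat\lambda_k)$. For large $k$, (4) gives $f_k(\hat w_k)\le f_k(w_k)<t_k/k$, whence
$$\|\hat w_k-w_k\|<t_k .$$
It follows that $\hat w_k\to\bar w$. Since $t_k\le\operatorname{dist}(z_k,\Phi^{-1}(v_k))$, it also follows that $(\hat x_k,\hat\lambda_k)\notin\Phi^{-1}(v_k)$. By (4), $R_{v_k}(\hat w_k)\ne0$ for large $k$.

So $f_k$ is differentiable at $\hat w_k$, and the gradient of its quadratic term there has norm less than $2/k$. Fermat's rule shows that $-\nabla_{(x,y)}f_k(\hat w_k)$ is a regular normal to $\operatorname{Gr}(F)$ at $(\hat x_k,\hat y_k)$, and that $\nabla_\lambda f_k(\hat w_k)=0$. Along a subsequence, $R_{v_k}(\hat w_k)/\|R_{v_k}(\hat w_k)\|$ converges to a unit vector $(\xi,\eta)$. Passing to the limit with (5), we get
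$$Jg_\alpha(\bar x)^\top\eta_\alpha-J_xG(\bar z)^\top\xi\in D^*F(\bar x|-G(\bar z))(\xi),\qquad J_\lambda G(\bar z)^\top\xi+\eta^0=0 .$$
By (1), the inclusion and the rows $i\in\alpha$ of the equation are the premises of (3) with $\zeta=\eta_\alpha$. Hence $\xi=0$ and $\eta_\alpha=0$, and the equation then gives $\eta^0=0$. This contradicts $\|(\xi,\eta)\|=1$ and proves (6).

*Step 3: removing the truncation.* Take $L:=k$ and $r:=1/(2k^2)$, and let $v\in V\cap B(0,r)$. Since $0\in\Phi(\bar z)$, inequality (6) at $z=\bar z$ gives $\operatorname{dist}(\bar z,\Phi^{-1}(v))\le k\|v\|<1/(2k)$. For $z\in B(\bar z,r)$ we thus have $\operatorname{dist}(z,\Phi^{-1}(v))<1/k$, and (6) is (2). □

Following [4], consider the subsets of $A$ in which no two constraint functions coincide near $\bar x$. Let $\mathcal Q(\bar x)$ be the family of those having the largest cardinality.

**Corollary 4.2** ([4, Theorems 4.4 and 4.3]). *Let $\bar z\in\Omega$.*

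1. *If some $\alpha\in\mathcal Q(\bar x)$ satisfies $\bar\lambda_\alpha>0$ and (3), then $\Phi$ is metrically subregular at $(\bar z,0)$. That is, for some $L$ and all $z$ near $\bar z$,*
$$\operatorname{dist}(z,\Omega)\le L\operatorname{dist}(0,\Phi(z)).$$
2. *If $\bar\lambda_A>0$ (strict complementarity) and (3) holds with $\alpha=A$, then $\Phi$ is metrically regular near $(\bar z,0)$.*

**Proof.** Every $\alpha\in\mathcal Q(\bar x)$ is representative, since otherwise an index could be added to it. Taking $v=0$ in Theorem 4.1 proves (1). The set $\alpha=A$ is representative and has $V=\mathbb R^{n+m}$, which proves (2). □

Condition (3) is condition (27) of [4], and for $\alpha=A$ it is condition (25) there. Both theorems are thus obtained with their original hypotheses.

## 5. Application to stability in the GNEP

Let the game depend on a parameter $u$ in a metric space $(U,\delta)$, with KKT mapping $\Phi(\cdot,u)$ and solution set $\Omega(u)$. Calmness of $\Omega$ follows from the error bound as in [4, Propositions 5.2 and 5.4].

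**Proposition 5.1.** *Suppose that the game with parameter $\bar u$ satisfies the hypotheses of Theorem 4.1 at $\bar z\in\Omega(\bar u)$. Suppose also that there are $\varepsilon,\ell>0$ such that, for $(z,u)$ near $(\bar z,\bar u)$,*
$$\operatorname{dist}(v,\Phi(z,\bar u))\le\ell\,\delta(u,\bar u)\quad\text{for all } v\in\Phi(z,u)\cap B(0,\varepsilon).$$
*Then there is $L'>0$ such that $\operatorname{dist}(z,\Omega(\bar u))\le L'\delta(u,\bar u)$ whenever $(z,u)$ is near $(\bar z,\bar u)$ and $z\in\Omega(u)$.*

**Proof.** For such $(z,u)$ we have $0\in\Phi(z,u)$. Theorem 4.1 and the assumption, both with $v=0$, give
$$\operatorname{dist}(z,\Omega(\bar u))\le L\operatorname{dist}(0,\Phi(z,\bar u))\le L\ell\,\delta(u,\bar u).\qquad\square$$

## 6. An example with two players

The game of [4, Example 4.5] shows why the repeated rows cannot simply be deleted. Take $\theta^1(x)=x^1$, $\theta^2(x)=\frac12|x^2|$ and $g_1(x)=g_2(x)=-x^1-x^2$. Then
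$$\Phi(z)=\Big(1-\lambda_1,\ \ \tfrac12\partial|\cdot|(x^2)-\lambda_2,\ \ \min\{\lambda_1,x^1+x^2\},\ \ \min\{\lambda_2,x^1+x^2\}\Big).$$

Let $\bar z=(0,0,1,0)$ and $\alpha=\{1\}$. Near $(\bar x,-G(\bar z))$, the graph of $F$ is the affine space $\{x^2=0,\ y^1=1\}$, and $J_xG=0$. The first premise of (3) therefore forces $\zeta=0$ and $\xi^2=0$, and the second forces $\xi^1=0$. Hence Corollary 4.2(1) applies.

The proof in [4] asserts that the system obtained by deleting the last row has the same solutions as $0\in\Phi(z)$ near $\bar z$. However, for $0<s\le\frac12$, the point $(0,0,1,-s)$ solves the reduced system and does not belong to $\Omega$. The reduction has lost the condition $\lambda_2\ge0$, which the row $\min\{\lambda_2,0\}$ of $R_0$ retains.

The restriction $v\in V$ in Theorem 4.1 cannot be dropped. As observed in [4], $\Phi^{-1}(0,0,0,s)$ is empty for $s>0$: the first and third rows force $x^1+x^2=0$, and the last row is then nonpositive.

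## 7. Conclusion

The subregularity and regularity theorems of Maréchal and Correa both follow from one minimization over $\operatorname{Gr}(F)\times\mathbb R^m$. In particular, the subregularity theorem holds as stated, including the case where some copies of a shared active constraint have zero multipliers. The proof does use the assumption that one copy of each active constraint has a positive multiplier, and we make no claim when this assumption fails.

## References

[1] Dreves A, Facchinei F, Fischer A, Herrich M. A new error bound result for Generalized Nash Equilibrium Problems and its algorithmic application. Comput. Optim. Appl. 2014;59:63–84.

[2] Izmailov AF, Solodov MV. On error bounds and Newton-type methods for generalized Nash equilibrium problems. Comput. Optim. Appl. 2014;59:201–218.

[3] Tang L, Zhang L. Stability of Lagrangian generalized Nash equilibriums. 2026. arXiv:2605.07173.

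[4] Maréchal M, Correa R. Error bounds, metric subregularity and stability in Generalized Nash Equilibrium Problems with nonsmooth payoff functions. Optimization. 2016;65:1829–1854.

[5] Mordukhovich BS. Variational analysis and generalized differentiation I. Basic theory. Berlin: Springer; 2006.

[6] Ioffe AD. Metric regularity. Theory and applications – a survey. 2015. arXiv:1505.07920.

[7] Hiriart-Urruty J-B. A short proof of the variational principle for approximate solutions of a minimization problem. Amer. Math. Monthly. 1983;90:206–207.

[8] Borwein JM, Preiss D. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. 1987;303:517–527.
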